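# Hyperplane Recovery among Arbitrary Oblivious Outliers: A Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual Principal Component Pursuit (DPCP) learns a hyperplane from $N$ inliers among order $N^2$ outliers, provided the outliers are uniform on the sphere. This paper removes every assumption on the shape of the outliers. The hyperplane in $\mathbb R^D$ is uniformly random, the inliers follow the noisy spherical model with known $N$ and noise level, and the $M$ outliers are any points chosen independently of the hyperplane and the inliers.

Let $n=N+M$ be polynomial in $D$ and let the noise level be bounded. We give a polynomial-time algorithm that, with probability $0.99$, outputs a list of $O(\sqrt{nD})$ vectors containing an accurate normal whenever $N\ge CD^4n^{3/4}$. It therefore tolerates $N^{4/3}/\mathrm{poly}(D)$ outliers. Without noise, recovery is exact and the list has at most $2n/N$ elements.

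The exponent is matched by a lower bound for low-degree tests. With at most $n^{3/4}/\sqrt D$ inliers in expectation, such tests cannot detect the hyperplane, even when the outlier density is within 25% of uniform. In dimension $1\ll D\ll\log n$ and without noise, the same algorithm tolerates $N^{2-o(1)}$ outliers.

## 1 Motivation

**Problem.** We wish to learn a $d$-dimensional subspace $\mathcal S\subset\mathbb R^D$ from $N$ inliers near $\mathcal S$, mixed with $M$ outliers. Write $n=N+M$.

**Low relative dimension.** When $d/D$ is small, convex methods such as Outlier Pursuit [Xu et al. 10] tolerate $M=O(N)$ outliers. See [Lerman and Maunu 18] for a survey.

**High relative dimension.** Hyperplanes, $d=D-1$, are the extreme case, and the known guarantees are of two kinds.

Guarantees of the first kind assume little about the outliers, but need a large inlier fraction or a long running time.

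- For points in general position, efficient recovery reaches $M\approx N/D$, and going further is hard in the worst case [Hardt and Moitra 13; Lerman and Zhang 26].
- RANSAC [Fischler and Bolles 81] needs about $(n/N)^{D-1}$ trials.
- List-decoding algorithms allow arbitrary outliers when the inliers are Gaussian [Raghavendra and Yau 20; Bakshi and Kothari 21]. They need time $D^{\mathrm{poly}(n/N)}$ to locate a hyperplane.

Guarantees of the second kind allow far more outliers than inliers. DPCP minimizes $\|\widetilde{\mathcal X}^\top b\|_1$ over unit vectors $b$, where $\widetilde{\mathcal X}$ is the data matrix. It tolerates $M=O(N^2)$ outliers, with a constant depending on $D$ [Tsakiris and Vidal 18; Zhu et al. 18]. [Ding et al. 19] extend this to inlier noise of level $\sigma$, with angular error $O(\sqrt\sigma)$. These results need outliers that are spread evenly enough for their contributions to cancel. The outliers in applications, such as the walls and vehicles around a road plane, are highly structured.

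**Focus of this paper.** We ask how much of the quadratic tolerance is due to the outliers being *uniform*, and how much to their being *unrelated to the hyperplane*. We keep only the second property. An adversary fixes any $M$ points. Then a uniformly random hyperplane is drawn, together with $N$ inliers from the spherical model. We call such outliers *oblivious*. They may contain other hyperplanes, so the output must be a list. For known $N$ and $\sigma$, and any fixed success probability, we prove the following.

1. **The four-thirds law (Corollary 1).** If $n$ is polynomial in $D$, $\sigma$ is bounded and $N\ge CD^4n^{3/4}$, then a polynomial-time algorithm lists a normal with error at most $\max(\sigma,n^{-3})/\sqrt D$. For $\sigma=0$ it lists the exact hyperplane among at most $2n/N$ candidates. The exponent of the running time is an absolute constant.
2. **Low dimension (Corollary 2).** If $\sigma=0$ and $1\ll D\ll\log n$, the algorithm tolerates $N^{2-o(1)}$ outliers in polynomial time.
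3. **Sharpness of the exponent (Theorem 5).** If $n\ge D$ is polynomial in $D$ and the expected number of inliers is at most $n^{3/4}/\sqrt D$, then suitable oblivious outliers hide the hyperplane from all polynomial tests of degree at most a small power of $D$.

The algorithm lifts each point to a tuple of $D$ symmetric matrices and computes weights for the points by ridge regression. The coordinates of the normal then form an approximate joint eigenvalue of the weighted sum. We list such joint eigenvalues and refine them by a projected gradient method.

Several ingredients have precedents.

- Random planting in an adversarial host was studied for graph coloring by [David and Feige 16].
- The weights resemble kernel mean matching [Huang et al. 06], and play the role of a robust filter [Diakonikolas et al. 16].
- Reading the atoms of a measure from joint eigenvalues is classical for commuting matrices [Henrion and Lasserre 05]. Our matrices need not commute. We instead simulate sequential quantum measurements, using the noncommutative union bound of [Sen 12]. This step was suggested by single-copy tomography [Farhi et al. 10].
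- The refinement increases a frequency geometrically, as in sparse Fourier algorithms [Hassanieh et al. 12].

## 2 Hyperplane Pursuit with Oblivious Outliers

### 2.1 Data model

Throughout, $D\ge4$, $d=D-1$ and $n\ge2$. Let $\mu$ be the uniform probability measure on $\mathbb S^{D-1}$.

- The outliers $o_1,\dots,o_M$ are arbitrary fixed unit vectors. Repetitions are allowed.
- The normal $w$ is drawn from $\mu$, and $\mathcal S=w^\perp$.
- Given $w$, the inliers $x_1,\dots,x_N$ are independent. Each is the sum of a signal $\mathcal N(0,P_{\mathcal S}/d)$ and independent noise $\mathcal N(0,\sigma^2I/D)$, normalized to unit length. Call this law $\nu_w$.
- The algorithm receives $N$, $\sigma$ and the unlabeled union $\tilde x_1,\dots,\tilde x_n$.

Equivalently, in coordinates where $w=e_1$, the law $\nu_w$ is that of $z/\|z\|$, where
$$z=(\tau g_1,g'),\qquad g=(g_1,g')\sim\mathcal N(0,I_D),\qquad \tau^2=\frac{\sigma^2d}{D+\sigma^2d}\le\frac{\sigma^2}{1+\sigma^2}.$$
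The joint law of $w$ and one inlier $x$ is orthogonally invariant, so it is determined by the law of $\langle w,x\rangle$. It is therefore symmetric in its two arguments. In particular, **given $x$, the law of $w$ is $\nu_x$**.

Random outliers independent of $(w,x_1,\dots,x_N)$ are covered by conditioning. The model with a fixed hyperplane and uniform outliers becomes a special case after a random rotation of the data. Unlike in Huber's contamination model, the outliers may not depend on $\mathcal S$.

Running times refer to real arithmetic, with elementary functions, random sampling and polynomial-time symmetric eigendecomposition. The one-dimensional integrals $r_k$ below depend only on $(D,\sigma,k)$ and are treated as given.

### 2.2 Spherical harmonics

We use the following standard facts [Dai and Xu 13]. Let $\mathcal H_k\subset L^2(\mu)$ be the space of homogeneous harmonic polynomials of degree $k$, and let $(a)_k$ be the rising factorial. The dimension $h_k$ of $\mathcal H_k$ increases with $k$, and
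$$h_k=\frac{2k+D-2}{D-2}\cdot\frac{(D-2)_k}{k!}\ \ge\ \binom{k+D-2}{k},\qquad h_1=D,\qquad h_{k+k'}\le h_kh_{k'}. \tag{1}$$
The last inequality holds because $\mathcal H_k$ is isomorphic to the degree-$k$ part of $\mathbb R[x]/(\|x\|^2)$.

Let $\varphi_k(v)\in\mathbb R^{h_k}$ list the values at $v$ of an orthonormal basis of $\mathcal H_k$, divided by $\sqrt{h_k}$. Then $\langle\varphi_k(v),\varphi_k(v')\rangle=P_k(\langle v,v'\rangle)$, where
$$P_k(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^k \tag{2}$$
and $\xi$ is one coordinate of a uniform point of $\mathbb S^{D-2}$. Put
$$r_k=\mathbb E_{x\sim\nu_w}P_k(\langle x,w\rangle),\qquad s_k=r_k^2h_k .$$
The Funk–Hecke formula gives $\mathbb E_{\nu_w}p=r_k\,p(w)$ for $p\in\mathcal H_k$. We have $r_0=1$, and $r_k=0$ for odd $k$. Lemma 2 below shows that $r_k\ne0$ for even $k$.

### 2.3 Problem formulation

Fix an integer $m\ge0$ and set
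$$\ell=2m+2,\qquad R=h_m,\qquad H=h_\ell,\qquad V=\mathbb R^{h_m}\oplus\mathbb R^{h_{m+1}}.$$
Let $\mathcal T$ be the space of $D$-tuples $Z=(Z_1,\dots,Z_D)$ of symmetric matrices on $V$, with the Frobenius inner product. For $u\in V$ write $Zu=(Z_1u,\dots,Z_Du)$, so that $\|Zu\|\le\|Z\|\,\|u\|$.

For a unit vector $v$, define $u(v)\in V$ and $W(v)\in\mathcal T$ by
$$u(v)=\frac1{\sqrt2}\begin{pmatrix}\varphi_m(v)\\ \varphi_{m+1}(v)\end{pmatrix},\qquad W_j(v)=\frac{v_j}{\sqrt2}\begin{pmatrix}0&\varphi_m(v)\varphi_{m+1}(v)^\top\\ \varphi_{m+1}(v)\varphi_m(v)^\top&0\end{pmatrix}.$$
Both have norm one, and
$$\sqrt2\,W_j(v)\,u(v)=v_j\,u(v)\qquad(j=1,\dots,D). \tag{3}$$

The entries of $W$ are even polynomials of degree at most $\ell$. Hence $W=\sum_kW^{(k)}$, where $k$ runs over $0,2,\dots,\ell$ and the entries of $W^{(k)}$ lie in $\mathcal H_k$. Define the *lift*
$$\Psi=\sum_kW^{(k)}/r_k .$$
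For $\sigma=0$ this is the inverse Funk transform of $W$. By the Funk–Hecke formula, an inlier $x$ satisfies
$$\mathbb E[\Psi(x)\mid w]=W(w). \tag{4}$$

Given $\Lambda>0$, we solve
$$\min_{a\in\mathbb R^n}\ \Big\|\sum_{i=1}^na_i\Psi(\tilde x_i)\Big\|^2+\Lambda\sum_{i=1}^n(1-a_i)^2, \tag{5}$$
and let $T=\sum_ia_i\Psi(\tilde x_i)$ at the minimizer. Computing $\Psi$ and $T$ is linear algebra in dimension $\mathrm{poly}(n,H)$.

The exponent $3/4$ arises as follows, up to powers of $D$. With $\Lambda\approx n+H$, the inliers keep weights close to one, while the weighted outliers have squared norm at most $\Lambda n$. The vector $u(w)$ is spread over at least $R$ directions and is independent of the outliers. They therefore disturb the eigenvalue equation by only $\sqrt{n(n+H)/R}$, against a signal of size $N$. Since $H\lesssim R^2$, the choice $R\approx\sqrt n$ makes the disturbance about $n^{3/4}$.

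## 3 Deterministic Analysis

The results of this section hold for every dataset. The first separates the outliers from the inliers in the solution of (5).

Let $T_0$ be the value of $T$ obtained by solving (5) on the outliers alone. Define
$$\Sigma=\sum_{j=1}^M\Psi(o_j)\otimes\Psi(o_j),\qquad G=(I+\Sigma/\Lambda)^{-1},$$
$$q(x)=\frac{\langle T_0,\Psi(x)\rangle}\Lambda,\qquad \alpha(x)=\frac{1-q(x)}{1+\langle\Psi(x),G\Psi(x)\rangle/\Lambda}.$$
Here $0\preceq G\preceq I$ is an operator on $\mathcal T$. The objects $T_0$, $G$, $q$ and $\alpha$ depend only on the outliers.

**Lemma 1.** *We have $\|T_0\|^2\le\Lambda M$, and*
$$T=T_0+\sum_{i=1}^N\alpha(x_i)\,G\Psi(x_i)+T_{\rm rem},$$
*where*
$$\|T_{\rm rem}\|^2\le\frac1{4\Lambda}\sum_{i=1}^N\Big\langle\Psi(x_i),\,G\sum_{j\ne i}\alpha(x_j)\Psi(x_j)\Big\rangle^2 .$$

*Proof.* The first claim follows by comparing the minimizer with $a=0$.

The optimality conditions of (5) are $a_i=1-\langle T,\Psi(\tilde x_i)\rangle/\Lambda$. From now on, let $a\in\mathbb R^N$ denote the weights of the inliers only. Substituting the conditions for the outliers into the definition of $T$ gives
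$$(I+\Sigma/\Lambda)T=\sum_j\Psi(o_j)+\sum_ia_i\Psi(x_i).$$
The same computation gives $T_0=G\sum_j\Psi(o_j)$. Hence $T=T_0+\sum_ia_iG\Psi(x_i)$.

Let $\Gamma_{ij}=\langle\Psi(x_i),G\Psi(x_j)\rangle$. Let $\Gamma^\circ$ be $\Gamma$ with its diagonal set to zero, and write $\alpha=(\alpha(x_i))_i$. The conditions for the inliers now read $(I+\Gamma/\Lambda)a=(1-q(x_i))_i$. By the definition of $\alpha$,
$$(I+\Gamma/\Lambda)(a-\alpha)=-\Gamma^\circ\alpha/\Lambda .$$
We have $T_{\rm rem}=\sum_i(a_i-\alpha_i)G\Psi(x_i)$. Since $G^2\preceq G$, and $\gamma/(1+\gamma/\Lambda)^2\le\Lambda/4$ for all $\gamma\ge0$,
$$\|T_{\rm rem}\|^2\le(a-\alpha)^\top\Gamma(a-\alpha)\le\frac{\|\Gamma^\circ\alpha\|^2}{4\Lambda}.\qquad\blacksquare$$

The next procedure lists approximate joint eigenvalues. It needs neither commutativity nor a spectral gap.

**Listing procedure.** The input consists of symmetric matrices $A_1,\dots,A_D$ on $V$ and a width $\Delta>0$.

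1. Partition $\mathbb R$ into consecutive intervals of length $\Delta$, with a uniformly random shift. Let $\Pi_j(I)$ be the spectral projector of $A_j$ for the interval $I$.
2. For a word $(I_1,\dots,I_j)$ of intervals, put $Q(I_1,\dots,I_j)=\Pi_j(I_j)\cdots\Pi_1(I_1)$.
3. Start from the empty word and extend words by one interval at a time. Keep only words with $\|Q\|_F\ge1/2$.
4. For each surviving word of length $D$, output the vector of midpoints of its intervals.

**Theorem 1.** *The procedure takes time $\mathrm{poly}(D,\dim V)$ and outputs at most $4\dim V$ vectors. Let $u\in V$ be a unit vector, let $w\in\mathbb R^D$, and put $e^2=\sum_j\|(A_j-w_j)u\|^2$. With probability at least $1-4\sqrt D\,e/\Delta$ over the shift, some output is within $\sqrt D\,\Delta/2$ of $w$.*

*Proof.* For every matrix $Q$ we have $\sum_I\|\Pi_j(I)Q\|_F^2=\|Q\|_F^2$. So the sum of $\|Q\|_F^2$ over all words of a given length is $\dim V$. At most $4\dim V$ words survive at each length, and each has at most $\dim V$ extensions with $Q\neq0$. This proves the first claim.

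Let $I_j$ be the interval containing $w_j$, and write $\Pi_j=\Pi_j(I_j)$ and $Q_j=\Pi_j\cdots\Pi_1$. The two summands in
$$u-Q_ju=(u-\Pi_ju)+\Pi_j(u-Q_{j-1}u)$$
are orthogonal. By induction, for every $j$,
$$\|u-Q_ju\|^2\le\sum_{i=1}^D\|u-\Pi_iu\|^2. \tag{6}$$
If the right side is at most $1/4$, then $\|Q_j\|_F\ge\|Q_ju\|\ge1/2$ for all $j$, and the word $(I_1,\dots,I_D)$ survives.

An eigenvalue $\lambda$ of $A_i$ falls outside $I_i$ with probability at most $|\lambda-w_i|/\Delta$. Expanding $u$ in an eigenbasis of $A_i$ and applying Cauchy–Schwarz gives
$$\mathbb E\|u-\Pi_iu\|^2\le\|(A_i-w_i)u\|/\Delta .$$
The right side of (6) therefore has mean at most $\sqrt D\,e/\Delta$. Markov's inequality finishes the proof. $\blacksquare$

## 4 Probabilistic Analysis

The inlier law enters this section through its symmetry and two inequalities.

**Lemma 2.**

*(i) For every $p\in\mathcal H_k$,*
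$$\mathbb E_{\nu_w}p^2\le\Big(1+\frac{2k}{D-2}\Big)^{1/2}\,\mathbb E_\mu p^2 .$$

*(ii) For every even $k\ge2$,*
$$s_k\ge(2k)^{-1/2}(1+\sigma^2)^{-k}\Big(1+\frac{k\sigma^2}{D-3}\Big)^{-k-1}.$$

*Proof.* Take $w=e_1$, and let $f$ be a homogeneous polynomial of degree $2j\ge2$. Insert
$$\|z\|^{-2j}=\frac1{2^j(j-1)!}\int_0^\infty t^{j-1}e^{-t\|z\|^2/2}\,dt$$
into $\mathbb E_{\nu_w}f=\mathbb E[f(z)\|z\|^{-2j}]$, and absorb the exponential into the Gaussian density. This gives
$$\mathbb E_{\nu_w}f=\frac1{2^j(d/2)_j}\,\mathbb E_t\Big[(1+t\tau^2)^{-1/2}\,\mathbb E_gf(\tau_tg_1,g')\Big],\qquad 1-\tau_t^2=\frac{1-\tau^2}{1+t\tau^2}. \tag{7}$$
Here $t>0$ has density proportional to $t^{j-1}(1+t)^{-j-d/2}$. Its mean is $2j/(D-3)$, and $\tau_t\in[0,1]$.

(i) The case $k=0$ is trivial. Let $\psi_i$ be the orthonormal Hermite polynomials. Mehler's formula states that $\sum_i\rho^i\psi_i(y)^2=(1-\rho^2)^{-1/2}e^{\rho y^2/(1+\rho)}$. Hence
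$$\sum_i\rho^i\,\mathbb E\psi_i(\tau_tg_1)^2=(1-\rho)^{-1/2}\big(1-(2\tau_t^2-1)\rho\big)^{-1/2}.$$
Since $|2\tau_t^2-1|\le1$, the coefficients are dominated by those of $(1-\rho)^{-1}$. Thus $\mathbb E\psi_i(\tau_tg_1)^2\le1$.

A homogeneous harmonic polynomial of degree $k$ has pure Hermite degree $k$. So $p(g)=\sum_i\psi_i(g_1)p_i(g')$, where $p_i$ has pure Hermite degree $k-i$. The $p_i$ are mutually orthogonal, and therefore
$$\mathbb E\,p(\tau_tg_1,g')^2\le\sum_i\mathbb E\,p_i(g')^2=\mathbb E\,p(g)^2=2^k(D/2)_k\,\mathbb E_\mu p^2 .$$
Apply (7) to $f=p^2$. The claim follows from
$$\frac{(D/2)_k}{(d/2)_k}=\prod_{i=0}^{k-1}\frac{D+2i}{D-1+2i}\le\prod_{i=0}^{k-1}\Big(\frac{D+2i}{D-2+2i}\Big)^{1/2}=\Big(1+\frac{2k}{D-2}\Big)^{1/2}.$$

(ii) Let $k=2j$, and let $f\in\mathcal H_k$ equal $P_k(\langle\cdot,w\rangle)$ on the sphere. The vector $(\tau_tg_1,g')$ is distributed as $\sqrt{1-\tau_t^2}\,(0,g')$ plus an independent isotropic Gaussian. By the mean value property,
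$$\mathbb E_gf(\tau_tg_1,g')=(1-\tau_t^2)^j\,P_k(0)\,2^j(d/2)_j .$$
Now (7) and Jensen's inequality give
$$\frac{r_k}{P_k(0)}=(1-\tau^2)^j\,\mathbb E_t(1+t\tau^2)^{-j-1/2}\ge(1+\sigma^2)^{-j}\Big(1+\frac{k\sigma^2}{D-3}\Big)^{-j-1/2}.$$
By (2), $|P_k(0)|=(1/2)_j/(d/2)_j$. With $\lambda=D/2-1$, formula (1) gives
$$h_kP_k(0)^2=\frac{2j+\lambda}{\lambda}\cdot\frac{(\lambda)_j}{(\lambda+1/2)_j}\cdot\frac{(1/2)_j}{j!}\ \ge\ \frac{(1/2)_j}{j!}\ \ge\ \frac1{2\sqrt j}.$$
The first inequality uses $(j+\lambda)(\lambda)_j/\lambda=(\lambda+1)_j$. Combining the last two displays proves (ii). $\blacksquare$

Define
$$L=\Big(1+\frac{2\ell}{D-2}\Big)^{1/2},\qquad s=(2\ell)^{-1/2}(1+\sigma^2)^{-\ell}\Big(1+\frac{\ell\sigma^2}{D-3}\Big)^{-\ell-1},\qquad B=\frac Ls\ge1 .$$
Then $s_k\ge s$ for all even $k\le\ell$.

**Lemma 3.** *Let $x$ be an inlier, $o$ a fixed unit vector, and $Z\in\mathcal T$ a fixed tuple. Then:*

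*(a) $\|\Psi(o)\|^2\le H/s$.*

*(b) $\mathbb E[\langle Z,\Psi(x)\rangle^2\mid w]\le B\|Z\|^2$.*

*(c) $\mathbb E\langle\Psi(o),W(w)\rangle^2\le1/s$.*

*(d) $\mathbb E\|Zu(w)\|^2\le\|Z\|^2/R$, and $\mathbb E[\|Zu(w)\|^2\mid x]\le L\|Z\|^2/R$.*

*Proof.* With $t=\langle v,v'\rangle$, we have
$$\langle W(v),W(v')\rangle=tP_m(t)P_{m+1}(t)=\sum_k\pi_kP_k(t)$$
for some coefficients $\pi_0,\pi_2,\dots,\pi_\ell$ that sum to one. Projecting onto harmonics in each variable shows that $\langle W^{(k)}(v),W^{(k')}(v')\rangle$ equals $\pi_kP_k(t)$ if $k=k'$, and zero otherwise. Hence $\pi_k\ge0$. Moreover, in suitable orthonormal coordinates on the span of the vectors $W^{(k)}(v)$,
$$W=\bigoplus_k\sqrt{\pi_k}\,\varphi_k,\qquad \Psi=\bigoplus_k\sqrt{\pi_k}\,\varphi_k/r_k .$$

(a) We have $\|\Psi(o)\|^2=\sum_k\pi_kh_k/s_k\le H/s$.

(b) Let $z_k$ be the components of the projection of $Z$ onto this span. Then $\langle Z,\Psi\rangle=\sum_kp_k$, with $p_k\in\mathcal H_k$ and $\mathbb E_\mu p_k^2=\pi_k\|z_k\|^2/s_k$. By the triangle inequality and Lemma 2(i), the $L^2(\nu_w)$ norm of this sum is at most $\sqrt B\sum_k\sqrt{\pi_k}\,\|z_k\|\le\sqrt B\,\|Z\|$.

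(c) The inner product is $\sum_k\pi_kP_k(\langle o,w\rangle)/r_k$. Its mean square is $\sum_k\pi_k^2/s_k\le1/s$.

(d) Each row $y=(y',y'')$ of each $Z_j$ satisfies
$$\langle y,u(w)\rangle^2\le\langle y',\varphi_m(w)\rangle^2+\langle y'',\varphi_{m+1}(w)\rangle^2 .$$
The right side has mean at most $\|y\|^2/R$ under $\mu$. Given $x$, the law of $w$ is $\nu_x$, so Lemma 2(i) bounds the conditional mean by $L\|y\|^2/R$. Sum over the rows. $\blacksquare$

**Theorem 2.** *Let $\delta,\eta\in(0,1]$, and suppose that*
$$N^2\ge\frac{B^2\,n\,(n+H)}{\eta^4R}. \tag{8}$$
*Solve (5) with $\Lambda=B^2(n+H)/\eta^2$. Run the listing procedure on $A_j=\sqrt2\,T_j/N$ with $\Delta=\delta/\sqrt D$, and normalize its nonzero outputs. This gives at most $8h_{m+1}$ unit vectors. For every fixed set of outliers, one of them is within $\delta$ of $w$ with probability at least $1-40D\eta/\delta$.*

*Proof.* Write $u=u(w)$ and $W=W(w)$. Condition (8) says that $\Lambda n/R\le\eta^2N^2$.

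*Step 1: the function $\alpha$ is close to one.* Lemmas 1 and 3(b) give $\mathbb E[q(x)^2\mid w]\le Bn/\Lambda\le1$. By Lemma 3(a), $|\alpha-1|\le|q|+BH/\Lambda$, where $BH/\Lambda\le1$. Also $|\alpha|\le|1-q|$. Hence
$$\mathbb E[(\alpha(x)-1)^2\mid w]\le\frac{2B(n+H)}\Lambda=\frac{2\eta^2}B,\qquad \mathbb E[\alpha(x)^2\mid w]\le4 .$$
Let $\bar\Psi=\mathbb E[\alpha(x)\Psi(x)\mid w]$. By (4), $\bar\Psi-W=\mathbb E[(\alpha(x)-1)\Psi(x)\mid w]$. Pair this with a unit tuple $Z$, and use Cauchy–Schwarz and Lemma 3(b). We obtain
$$\|\bar\Psi-W\|^2\le2\eta^2,\qquad\|\bar\Psi\|^2\le6. \tag{9}$$

*Step 2: five error terms.* By Lemma 1,
$$T-NW=T_0+T_{\rm rem}+\sum_{i=1}^NG\big(\alpha(x_i)\Psi(x_i)-\bar\Psi\big)+NG(\bar\Psi-W)-N(I-G)W .$$
We bound the mean square of each term applied to $u$.

1. Lemmas 1 and 3(d) give $\mathbb E\|T_0u\|^2\le\Lambda n/R\le\eta^2N^2$.

2. In the $i$-th summand of the bound in Lemma 1, condition on $w$ and on the other inliers, and apply Lemma 3(b). The summand then has mean at most
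$$B\,\mathbb E\Big\|\sum_{j\ne i}\alpha(x_j)\Psi(x_j)\Big\|^2\le B(6N^2+4NBH).$$
This uses conditional independence, (9) and Lemma 3(a). Therefore
$$\mathbb E\|T_{\rm rem}\|^2\le\frac{N^2(6BN+4B^2H)}{4\Lambda}\le\tfrac32\eta^2N^2 .$$

3. Given $w$, the summands of the third term are independent and centered. So this term contributes at most $N\,\mathbb E\big[\alpha(x)^2\|(G\Psi(x))u\|^2\big]$. Now condition on $x$, which fixes $\alpha(x)$ and $G\Psi(x)$. Lemma 3(a) and (d) bound the contribution by $4NBH/R\le4\Lambda n/R\le4\eta^2N^2$.

4. By (9), the fourth term contributes at most $2\eta^2N^2$.

5. Since $(I-G)^2\preceq\Sigma/(4\Lambda)$, Lemma 3(c) gives $\mathbb E\|(I-G)W\|^2\le M/(4\Lambda s)\le\eta^2/4$. The fifth term contributes at most $\eta^2N^2/4$.

*Step 3: listing.* The triangle inequality in $L^2$ gives $(\mathbb E\|(T-NW)u\|^2)^{1/2}\le7\eta N$. By (3), the residual $e$ of Theorem 1 equals $\sqrt2\,\|(T-NW)u\|/N$, so $\mathbb Ee\le10\eta$. Except with probability $40\sqrt D\,\eta/\Delta=40D\eta/\delta$, some output is within $\delta/2$ of $w$. Normalization at most doubles this distance. $\blacksquare$

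## 5 Projected Gradient Method

We now refine each candidate. Fix a failure probability $\beta\in(0,1)$. Constants in this section depend only on $\beta$ unless stated otherwise. Put
$$\bar\sigma=\max(\sigma,n^{-3}),\qquad r_\circ=\Big(\frac\beta{8n^2}\Big)^{1/(D-2)},\qquad \omega_0=\frac{\sqrt{2\log n}}{r_\circ},$$
$$\omega_*=\frac{c_1}{\bar\sigma},\qquad \delta=\frac{c_1}{\omega_0\sqrt D},\qquad J=\lceil3\log_2n\rceil,$$
where $c_1\le1/8$ is a sufficiently small constant.

**Spectral initialization.** Compute the list of Theorem 2 with this $\delta$ and with $\eta=\beta\delta/(80D)$. If $\omega_*<\omega_0$, return the list. Otherwise perform the steps below for $k=0,\dots,J-1$, starting from each member $b_0$ of the list, and return the vectors $b_J$.

**Thinning.** Once and for all, delete every data point that is within $r_\circ$ of another data point. Copies of a point count as different points. Let $F(y)=\sum\tilde x_i\sin\langle\tilde x_i,y\rangle$, where the sum is over the remaining points.

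**Increasing frequency.** Draw one independent variable $\chi$, distributed as the length of a standard Gaussian vector in $\mathbb R^D$. Put $\omega_k=\min(2^k\omega_0,\omega_*)$ and $\rho_k=\omega_k\chi$.

**Update and projection.**
$$b_{k+1}'=b_k-\frac d{N\rho_k}F(\rho_kb_k),\qquad b_{k+1}=\frac{b'_{k+1}}{\|b'_{k+1}\|}.$$
A candidate is discarded if $b'_{k+1}=0$.

Let $\theta_k$ be the angle between $b_k$ and $w$.

**Theorem 3.** *There is a constant $C_1$ with the following property. Suppose $\omega_0\le\omega_*$ and $N\ge C_1D\sqrt{n\log n}$. With probability at least $1-3\beta/8$, simultaneously for all unit vectors $b_0$ with $\|b_0-w\|\le\delta$, the angles $\theta_k$ are acute and*
$$\tan\theta_k\le\frac{C_1}{\omega_k\sqrt D}\Big(4^{-k}+\frac{D\sqrt{n\log n}}N\Big)\qquad(0\le k\le J).$$

*Proof.* Since $n\ge N$, the hypothesis makes $n$ as large a constant as we wish.

*Step 1: thinning.* Fix $w$ and a unit vector $o$. Let $\Pi$ project onto a $(D-2)$-dimensional subspace orthogonal to both. If $z/\|z\|$ is within $r_\circ$ of $o$, then
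$$\|\Pi g\|=\|\Pi z\|\le r_\circ\|z\|\le r_\circ\|g\| .$$
The ratio $\|\Pi g\|^2/\|g\|^2$ has law $\mathrm{Beta}(\frac{D-2}2,1)$, so this has probability at most $r_\circ^{D-2}$.

By a union bound, with probability at least $1-\beta/8$ no inlier is within $r_\circ$ of another data point. The remaining points are then all the inliers, together with an $r_\circ$-separated set $\mathcal O'$ determined by the outliers alone. We analyze $F$ as the sum over this set.

*Step 2: uniform control of the fluctuation.* Let $\bar F(y)=\mathbb E_{x\sim\nu_w}[x\sin\langle x,y\rangle]$. Fix $k$, and note that $y_*=\rho_kw$ has law $\mathcal N(0,\omega_k^2I)$. Define the tensors
$$U_j=\sum_{o\in\mathcal O'}o^{\otimes(j+1)}e^{\mathrm i\langle o,y_*\rangle}+\sum_{i=1}^N\Big(x_i^{\otimes(j+1)}e^{\mathrm i\langle x_i,y_*\rangle}-\mathbb E_{x\sim\nu_w}\big[x^{\otimes(j+1)}e^{\mathrm i\langle x,y_*\rangle}\big]\Big).$$
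Given $(w,\chi)$, the inlier terms are independent and centered. Hence
$$\mathbb E\|U_j\|_F^2\le\sum_{o,o'\in\mathcal O'}e^{-\omega_k^2\|o-o'\|^2/2}+N\le M+\frac{M^2}n+N\le2n .$$
Expanding $e^{\mathrm i\langle x,\zeta\rangle}$ in a power series gives
$$\sup_{\|\zeta\|\le1}\|F(y_*+\zeta)-N\bar F(y_*+\zeta)\|\le\sum_{j\ge0}\frac{\|U_j\|_F}{j!}=:\Upsilon_k,\qquad\mathbb E\Upsilon_k^2\le16n .$$
Put $\kappa=(d/N)\max_{k<J}\Upsilon_k$. For a suitable constant $C_2$, with probability at least $1-2\beta/8$,
$$\kappa\le C_2D\sqrt{n\log n}/N\qquad\text{and}\qquad \sqrt D/C_2\le\chi\le C_2\sqrt D .$$

Write $t=\langle x,w\rangle$ for an inlier $x$. Then $\mathbb Et^2\le\tau^2\,\mathbb E[g_1^2/\|g'\|^2]\le\sigma^2/(D-3)$, and $\sigma\le c_1/\omega_0\le1/8$. Taking $c_1$ small and then $C_1$ large, we obtain on the events above
$$\kappa\le\tfrac1{16},\quad\rho_k\ge1,\quad\rho_k^2\,\mathbb Et^2\le\tfrac1{16},\quad d\,\mathbb Et^2\le\tfrac3{64},\quad\rho_0\tan\theta_0\le\tfrac12. \tag{10}$$

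*Step 3: contraction.* Drop the index $k$, and suppose that $\theta$ is acute with $\rho\tan\theta\le1/2$. Then $\|\rho b-\rho w\|\le1$, so Step 2 applies at $\rho b$. Also $\cos\theta\ge2/\sqrt5$.

Write $b=w\cos\theta+v\sin\theta$ with $v\perp w$ a unit vector, and let $t'=\langle x,v\rangle$. The sign symmetries of $\nu_w$ give
$$\bar F(\rho b)=\mathbb E[t\sin(\rho t\cos\theta)\cos(\rho t'\sin\theta)]\,w+\mathbb E[t'\cos(\rho t\cos\theta)\sin(\rho t'\sin\theta)]\,v .$$
We use $d\,\mathbb E[t'^2\mid t]=1-t^2$ and the inequality $|\cos y\,\sin y'-y'|\le|y'|(y^2/2+y'^2/6)$. Together with (10), they give
$$\Big|\frac d\rho\langle\bar F(\rho b),v\rangle-\sin\theta\Big|\le\Big(\mathbb Et^2+\frac{\rho^2\,\mathbb Et^2}2+\frac{\rho^2\sin^2\theta}6\Big)\sin\theta\le\frac{\sin\theta}{10},$$
$$\Big|\frac d\rho\langle\bar F(\rho b),w\rangle\Big|\le d\,\mathbb Et^2\cos\theta\le\frac3{64}\cos\theta .$$
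So the component of $b'_{k+1}$ orthogonal to $w$ has norm at most $\frac1{10}\sin\theta+\kappa/\rho$. Its component along $w$ is at least $\frac{61}{64}\cos\theta-\frac1{16}\ge0.88\cos\theta$. Since $\rho_{k+1}\le2\rho_k$,
$$\rho_{k+1}\tan\theta_{k+1}\le\tfrac14\rho_k\tan\theta_k+3\kappa\le\tfrac12 .$$
By induction, $\rho_k\tan\theta_k\le4^{-k}+4\kappa$ for all $k\le J$. This proves the theorem. $\blacksquare$

The two stages combine into the main guarantee.

**Theorem 4.** *For each $\beta\in(0,1)$ there are constants $C_0,C,c>0$ with the following property. In the model of Section 2.1, suppose that $m\ge0$ satisfies*
$$N^2\ \ge\ C_0\,B^2D^6(\log n)^2\,n^{8/(D-2)}\cdot\frac{n\,(n+h_{2m+2})}{h_m}. \tag{11}$$
*Then the algorithm takes time $\mathrm{poly}(n,h_{2m+2})$ and outputs at most $8h_{m+1}$ unit vectors. For every fixed set of outliers, the following hold with probability at least $1-\beta$, where $\theta$ is the smallest angle between an output and $w$.*

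1. *$\sin\theta\le\bar\sigma/\sqrt D$.*
2. *If $\sigma\le c\,n^{-2/(D-2)}/\sqrt{\log n}$, then $\sin\theta\le C\bar\sigma\sqrt{nD\log n}\,/N$.*
3. *If $\sigma=0$, a further polynomial-time step gives at most $2n/N$ hyperplanes, one of which is exactly $\mathcal S$.*

*Proof.* We have $\eta^{-4}=O(D^6\omega_0^4)$ and $\omega_0^4=O((\log n)^2n^{8/(D-2)})$. So for large $C_0$, condition (11) implies (8). It also makes $n$ and $N/(D\sqrt{n\log n})$ exceed any prescribed constant. By Theorem 2, the initial list has a member within $\delta$ of $w$ with probability at least $1-\beta/2$.

If $\omega_*<\omega_0$, then $\delta<\bar\sigma/\sqrt D$, which gives item 1. If $\omega_*\ge\omega_0$, then $\omega_J=\omega_*$ and $4^{-J}\le n^{-6}$. In this case Theorem 3 gives
$$\|b_J-w\|\le\tan\theta_J\le C\bar\sigma\sqrt{nD\log n}\,/N\le\bar\sigma/\sqrt D .$$
Since $\omega_0=O(n\sqrt{\log n})\le c_1n^3$, the hypothesis of item 2 places us in this second case. Items 1 and 2 follow.

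Let $\sigma=0$, and put $\gamma=n^{-3}/\sqrt D$. For each output $b$, take the span of the data points with $|\langle\tilde x_i,b\rangle|\le\gamma$, and retain it if it is a hyperplane. For the good output, these points include all the inliers. They include an outlier $o$ only if $|\langle o,w\rangle|\le2\gamma$. The probability that some outlier satisfies this is at most $2\gamma\sqrt D\,M\le2n^{-2}\le\beta/8$. Almost surely any $D-1$ inliers span $\mathcal S$, so outside this event $\mathcal S$ is retained.

Finally, scan the retained hyperplanes. Accept one if it contains at least $N/2$ data points that lie on no previously accepted hyperplane. At most $2n/N$ are accepted. Each hyperplane other than $\mathcal S$ contains at most $D-2$ inliers. The accepted ones other than $\mathcal S$ therefore cover at most $2nD/N\le N/2$ inliers, and $\mathcal S$ is accepted. $\blacksquare$

The list size in item 3 is optimal up to a constant. Suppose $N$ divides $n$, and let the outliers be the inliers of $n/N-1$ further independent random hyperplanes. By symmetry, a list of $k$ hyperplanes contains $\mathcal S$ with probability at most $kN/n$.

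**Corollary 1 (the four-thirds law).** *Fix $\beta\in(0,1)$ and $K\ge1$. There is a constant $C_3=C_3(\beta,K)$ with the following property. Suppose that either*

*(a) $n\le D^K$, $\sigma\le K$ and $N\ge C_3D^4n^{3/4}$; or*

*(b) $n\le2^D$, $\sigma\le1/\sqrt{\log n}$ and $N\ge C_3D^4n^{3/4}(\log n)^{3/2}$.*

*Then the conclusions of Theorem 4 hold, with at most $8\sqrt{nD}$ outputs and running time $n^{O(1)}$. The exponent of the running time is absolute.*

*Proof.* Either hypothesis forces $n\ge D^{16}$. Let $m\ge1$ be the least integer with $h_m\ge\sqrt n/D^{3/2}$. By (1),
$$h_m\le\sqrt{n/D},\qquad h_{m+1}\le\sqrt{nD},\qquad h_{2m+2}\le D^2h_m^2\le nD .$$
Hence $(n+h_{2m+2})/h_m\le2D^{3/2}\sqrt n$. In both cases $n^{8/(D-2)}$ is bounded. The right side of (11) is therefore
$$O\big(B^2D^{15/2}(\log n)^2\,n^{3/2}\big).$$

By (1), $h_k\ge(1+(D-2)/k)^k$. In case (a), this shows that $m\le\lceil K\rceil$ for large $D$, while for bounded $D$ both $n$ and $m$ are bounded. So $B=O_K(1)$. Also $(\log n)^2=O_K(\sqrt D)$, and (11) follows.

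In case (b), use $h_k\ge2^k$ for $k\le D-2$. This gives $m\le\lceil\frac12\log_2n\rceil$, so $\ell=O(\log n)$ and $\ell=O(D)$. Since $\ell\sigma^2=O(1)$, we get $B^2=O(\log n)$, and again (11) follows. $\blacksquare$

**Corollary 2 (low dimension).** *Let $\sigma=0$. There is a constant $C_4=C_4(\beta)$ such that, if*
$$N^2\ge C_4\,3^DD^7(\log n)^2\,n^{1+10/(D-2)},$$
*then in time $n^{O(1)}$ one can list at most $2n/N$ hyperplanes that include $\mathcal S$ with probability at least $1-\beta$. When $D\to\infty$ and $D=o(\log n)$, this allows $M=N^{2-o(1)}$.*

*Proof.* Let $m\ge2$ be the least integer with $h_m\ge n$. By (1), $h_k\ge(1+k/(D-2))^{D-2}$, so $m\le Dn^{1/(D-2)}$. Hence $B^2=O(Dn^{2/(D-2)})$.

As a function of $k$, the dimension $h_k$ is a polynomial of degree $D-2$ with nonnegative coefficients. Thus $h_{2m+2}\le h_{3m}\le3^{D-2}h_m$, and $(n+h_{2m+2})/h_m\le3^D$. This verifies (11). Finally, $h_{2m+2}\le3^DD^2n\le n^2$, because the hypothesis implies $3^DD^2\le n$. $\blacksquare$

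**Comparison with the state of the art.** Corollary 1 allows the inlier fraction to be any fixed negative power of $D$, given polynomially many points.

- In that range, the running time of [Bakshi and Kothari 21] for accurate recovery is exponential in a power of $D$. Their fixed-polynomial-time algorithm has Frobenius error $O(n/N)$, which is uninformative for hyperplanes, since two hyperplane projectors differ by at most $\sqrt2$.
- Their adversary is stronger than ours, since it sees the inliers. For the related problem of list-decodable regression, [Diakonikolas et al. 21] give a statistical query lower bound of $D^{\mathrm{poly}(n/N)}$ using outliers that depend on the hidden direction.
- Algorithms for mixtures of hyperplanes [Diakonikolas and Kane 20] assume that every point follows the mixture model. The oblivious regression model of [Diakonikolas et al. 25] assumes Gaussian covariates for every point, including the corrupted ones.
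- For uniform outliers, DPCP tolerates more outliers than Corollary 1, and it also covers higher codimension. The present results concern hyperplanes only. They need no condition on the positions of the outliers, and their error is linear in $\bar\sigma$ rather than of order $\sqrt\sigma$.

## 6 Lower Bound for Low-Degree Tests

Without noise, $N^2\ge4nD$ suffices if running time is ignored: apply the last step in the proof of Theorem 4 to all hyperplanes spanned by the data. We now give evidence that efficient algorithms need $N\approx n^{3/4}$, up to powers of $D$.

Let $f$ be a random probability density with respect to $\mu$, and let $w\sim\mu$ be independent of $f$. Consider two hypotheses.

- $\mathbb P$: given $(f,w)$, draw $n$ independent points from $(1-\varepsilon)f\mu+\varepsilon\nu_w$.
- $\mathbb Q$: given $f$, draw $n$ independent points from $(1-\varepsilon)f\mu+\varepsilon\mu$.

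Conditionally on the number $N\sim\mathrm{Bin}(n,\varepsilon)$ of inliers and on the outliers, $\mathbb P$ is an instance of our model.

**Theorem 5.** *Fix $K\ge1$, and let $D$ be large in terms of $K$. Suppose $D\le n\le D^K$, $\sigma\ge0$ and $\varepsilon n\le n^{3/4}/\sqrt D$. There is a random density $f$ with values in $[\frac34,\frac54]$ such that every polynomial $F$ of degree at most $D^{1/(4K+4)}$ in the coordinates of the data satisfies*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le C_K\,D^{-1/8}\,(\operatorname{Var}_{\mathbb Q}F)^{1/2}.$$

The idea is that $f$ masks the low harmonics of $\nu_w$, while sampling noise masks the high ones. Step 2 below combines the low-degree calculations for Gaussian additive models [Kunisky et al. 19] and for hidden-direction models [Mao and Wein 21].

*Proof.* Constants depend only on $K$. Let $t=\lfloor D^{1/(4K+4)}\rfloor$. Let $j$ be the integer with $D^{j-1/2}\le\sqrt n<D^{j+1/2}$, so that $1\le j\le K$. Call an even $k$ *low* if $2\le k\le2j-2$, and *high* if $2j\le k\le t$.

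Let $Y$ be a Gaussian element of $\bigoplus_{k\text{ low}}\mathcal H_k$ with independent centered coordinates, of variance $\varsigma_k^2=a/(Dh_k)$ in $\mathcal H_k$. Here $a$ is a small constant, and $Y=0$ if $j=1$. Each value $Y(x)$ has variance at most $ja/D$.

By Bernstein's inequality on great circles, $\|Y\|_\infty$ is at most twice the maximum of $|Y|$ on a geodesic $1/(4j)$-net. There is such a net with $e^{O(D)}$ points. For small $a$, the event $\mathcal E=\{\|Y\|_\infty\le1/8\}$ therefore fails with probability at most $e^{-D}$.

Let $f=1+Y/(1-\varepsilon)$, with $Y$ conditioned on $\mathcal E$. A data point then has law $(1+Y)\mu$ under $\mathbb Q$, and law $(1+Y)\mu+\varepsilon(\nu_w-\mu)$ under $\mathbb P$.

*Step 1: separating low and high degrees.* For $z=(z_1,\dots,z_n)\in(\mathbb S^{D-1})^n$, define
$$\Phi(Y,z)=\int F\ d\bigotimes_{i=1}^n\Big(\tfrac12\delta_{z_i}+\tfrac12(1+2Y)\mu\Big).$$
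This is a polynomial of total degree at most $t$ in $(Y,z)$. Indeed, a point that appears in a monomial of $F$ contributes a monomial of the same degree in $z_i$ plus an affine function of $Y$. Every other point contributes one.

Below, $\mathbb E$ and $\|\cdot\|_2$ refer to the unconditioned $Y$ and independent $z_i\sim\mu$. On $\mathcal E$, the function $\Phi$ is a conditional expectation of $F$ under $\mathbb Q$. Hence
$$\mathbb E_{\mathbb Q}F=\mathbb E[\Phi\mid\mathcal E],\qquad \mathbb E_{\mathbb Q}F^2\ge\mathbb E[\Phi^2\mid\mathcal E]. \tag{12}$$

Let $y_w$ and $y'_w$ be the sums of $r_kh_kP_k(\langle\cdot,w\rangle)$ over low and high $k$, respectively. By the Funk–Hecke formula, $\nu_w-\mu$ and $(y_w+y'_w)\mu$ agree on polynomials of degree at most $t$. Moreover,
$$\tfrac12(1+2\varepsilon y'_w)+\tfrac12\big(1+2(Y+\varepsilon y_w)\big)=1+Y+\varepsilon(y_w+y'_w).$$
It follows that $\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F=\mathbb E[\Xi\mid\mathcal E]$, where
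$$\Xi(Y)=\mathbb E_{w,z}\Big[\Phi(Y+\varepsilon y_w,z)\prod_{i=1}^n\big(1+2\varepsilon y'_w(z_i)\big)\Big]-\mathbb E_z\Phi(Y,z).$$
This identity is algebraic, so the factors need not be positive.

*Step 2: the unconditioned mean.* Let $\mathcal L_w(Y,z)$ be the Gaussian likelihood ratio for the shift $\varepsilon y_w$, multiplied by $\prod_i(1+2\varepsilon y'_w(z_i))$. Then $\mathbb E\,\Xi=\langle\Phi,\mathbb E_w\mathcal L_w-1\rangle$.

Decompose $L^2$ orthogonally according to the Hermite degree $i$ in $Y$ and the number $i'$ of points involved in the Efron–Stein decomposition in $z$. The polynomial $\Phi$ has components only for $i+i'\le t$. The $(i,i')$ components of $\mathcal L_w$ and $\mathcal L_{w'}$ have inner product $\frac{X_1^i}{i!}\binom n{i'}X_2^{i'}$, where $\rho=\langle w,w'\rangle$ and
$$X_1=\varepsilon^2\sum_{k\text{ low}}\frac{s_kP_k(\rho)}{\varsigma_k^2},\qquad X_2=4\varepsilon^2\sum_{k\text{ high}}s_kP_k(\rho).$$
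Put $X=|X_1|+n|X_2|$, with $w,w'$ independent and uniform. By Cauchy–Schwarz,
$$|\mathbb E\,\Xi|^2\le\|\Phi\|_2^2\sum_{i=1}^t\frac{\mathbb EX^i}{i!}\le\|\Phi\|_2^2\big(e^{\|X\|_{L^t}}-1\big).$$

Lemma 2(i), applied to $p=\sqrt{h_k}\,P_k(\langle\cdot,w\rangle)$, gives $s_k\le2$ for $k\le t$. The complex number in (2) has modulus at most one. So for $k\ge2i$ we have $|P_k(\rho)|\le\mathbb E_\xi(\rho^2+\xi^2)^i$. Both $\rho$ and $\xi$ are subgaussian with variance proxy $O(1/D)$. Therefore
$$\|P_k(\rho)\|_{L^t}\le C(t/D)^i\qquad(k\ge2i,\ i\le j).$$
Using $h_k\le D^k$, we obtain
$$\|X\|_{L^t}\le Ct^{j+1}\varepsilon^2\big(D^j+nD^{-j}\big)\le2Ct^{j+1}\varepsilon^2\sqrt{nD}\le2CD^{-1/4}.$$
Thus $|\mathbb E\,\Xi|=O(D^{-1/8})\,\|\Phi\|_2$.

*Step 3: restoring the conditioning.* We first show that $\|\Xi\|_2\le D^{O(t)}\|\Phi\|_2$. Fix $w$. On polynomials of degree at most $t$ in $z$, integration against $\prod_i(1+2\varepsilon y'_w(z_i))$ is a functional of squared norm at most $\sum_{i\le t}\binom ni(8t\varepsilon^2)^i=D^{O(t)}$.

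In standardized Gaussian coordinates, the shift $\varepsilon y_w$ has length at most $D^{O(1)}$. A unit directional derivative has $L^2$ operator norm at most $\sqrt t$ on polynomials of degree at most $t$. By Taylor's formula, the shift therefore has operator norm at most $D^{O(t)}$ on these polynomials. This proves the bound on $\|\Xi\|_2$.

Since $t\log D=o(D)$,
$$|\mathbb E[\Xi\mid\mathcal E]|\le2\big(|\mathbb E\,\Xi|+e^{-D/2}\|\Xi\|_2\big)=O(D^{-1/8})\,\|\Phi\|_2 .$$
Gaussian hypercontractivity states that $\|p\|_4\le3^{t/2}\|p\|_2$ for polynomials $p$ of degree at most $t$. Applied in $Y$ for each fixed $z$, it gives $\mathbb E[\Phi^2\mathbf 1_{\mathcal E^c}]\le3^te^{-D/2}\|\Phi\|_2^2$. With (12), this yields $\|\Phi\|_2^2\le2\,\mathbb E_{\mathbb Q}F^2$. Replacing $F$ by $F-\mathbb E_{\mathbb Q}F$ completes the proof. $\blacksquare$

When $\sigma=0$ and there are at least $D$ inliers, any polynomial-size list containing $\mathcal S$ solves this testing problem, because under $\mathbb Q$ almost surely no hyperplane contains $D$ points.

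Theorem 5 is unconditional for low-degree tests. For general algorithms it is evidence only, and low-degree predictions are known to fail in a different subspace recovery model, with $d=O(1)$ [Jia and Vijayaraghavan 26]. Subject to that caveat, for $n$ polynomial in $D$ the number of inliers needed against oblivious outliers lies between $D^{-1/2}n^{3/4}$ and $O(D^4n^{3/4})$. The exact power of $D$, and the case of codimension greater than one, are not settled here.
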